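\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\title{A Short Proof of the Matching Theorem for Recoverable Robust Single Machine Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Bold and Goerigk: on a complete graph with edge weights $(a_i-a_j)(b_i-b_j)$, the matching linear program has an integral optimum even when the odd-cycle constraints are left out. The known proof starts from the description of the half-integral vertices of this program and then eliminates their odd cycles.

We give a short, self-contained proof that uses neither half-integrality nor odd cycles. We relax the program further, to a bipartite matching problem, and show by a single exchange that every optimal bipartite matching is a matching of the original graph. The same argument covers a cardinality constraint, which the scheduling application requires. As a supplement, we determine all graphs on which the theorem holds.
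\end{abstract}

\section{Introduction}

We consider a maximum weight matching problem in which every node $i$ carries two numbers $a_i$ and $b_i$, and pairing $i$ with $j$ earns $(a_i-a_j)(b_i-b_j)$. This problem arises when the total flow time of a single machine schedule is to be reduced by swapping disjoint pairs of jobs. \cite{bold2020recoverable} use such swaps as the recourse action of a recoverable robust model \citep{liebchen2009concept}. Their matching-based and assignment-based models rest on the theorem that, for these weights, the linear program with only degree constraints has an integral optimum. In this paper, we give a simpler proof of that theorem.

For arbitrary weights, degree constraints are enough on bipartite graphs \citep{birkhoff1946tres}, which is a special case of the integrality of network flows \citep{hoffman1956integral}. On other graphs they are not enough, and \cite{edmonds1965maximum} completes the description with one inequality for each odd set of nodes. \cite{balinski1965integer} shows that, without these inequalities, every vertex consists of a matching together with disjoint odd cycles whose edges have value $1/2$. For a survey of these results, see \cite{schrijver2003combinatorial}.

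Regarding the weights considered here, \citet[Theorem~2]{bold2020recoverable} begin with Balinski's description. They observe that a path along which both $a$ and $b$ increase weighs less than the edge joining its ends, and use this to remove the odd cycles. We are not aware of any other proof. The related studies of \cite{fischer2020investigation} and \cite{bold2021investigating} limit recourse by the number of unchanged assignments, which leads to a different subproblem.

Our proof borrows the observation of Bold and Goerigk for paths of two edges. It also borrows the bipartite graph that \cite{fulkerson1956note} associates with a partial order in his proof of Dilworth's theorem, whose matchings correspond to families of disjoint chains. The new step is to use this graph as a relaxation of the linear program, and to note that the relaxation is exact because an optimal chain has at most two elements.

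The paper is organised as follows. Section~\ref{sec:definition} sets up the problem. In Section~\ref{sec:integrality} we prove the theorem, together with its cardinality-constrained and assignment versions. Section~\ref{sec:comparison} compares our argument with the original one. Section~\ref{sec:general}, which is not needed for the main proof, treats graphs that are not complete, and Section~\ref{sec:conclusions} concludes.

\section{Problem definition}\label{sec:definition}

Let $G=(\cV,\cE)$ be a simple graph with $\cV=\{1,\dots,n\}$, and let $\delta(i)$ be the set of edges at node $i$. Given $\bm{a},\bm{b}\in\mathbb{R}^n$, edge $e=\{i,j\}$ has weight
\[ w_e=w_{ij}=(a_i-a_j)(b_i-b_j). \]
For an integer $\Delta\ge 0$, we study the linear program
\begin{align}
\max\ & \sum_{e\in\cE} w_e x_e \label{lp:obj}\\
\text{s.t. } & \sum_{e\in\delta(i)} x_e\le 1 && \forall i\in\cV \label{lp:deg}\\
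& \sum_{e\in\cE} x_e\le\Delta \label{lp:card}\\
& x_e\ge 0 && \forall e\in\cE. \label{lp:pos}
\end{align}
We write $P(G)$ for the polytope \eqref{lp:deg}--\eqref{lp:pos}. Its integral points are the matchings of $G$ with at most $\Delta$ edges. Note that \eqref{lp:card} is redundant for $\Delta=n$, so the problem without a cardinality constraint is a special case.

In the scheduling application, $G$ is complete and its nodes are the jobs, numbered by their first-stage positions. If $a_i$ is the processing time of job $i$ and $b_i=n+1-i$, then the total flow time is $\sum_i a_ib_i$, and swapping jobs $i$ and $j$ lowers it by $w_{ij}$. The integer version of \eqref{lp:obj}--\eqref{lp:pos} is therefore the \emph{incremental problem} of choosing the best set of at most $\Delta$ disjoint swaps.

\section{Integrality of the formulations}\label{sec:integrality}

\subsection{Matching-based formulation}

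We first recall the classical fact that bipartite graphs cause no difficulty, and include its standard proof for completeness.

\begin{lemma}\label{lem:bipartite}
If $H$ is a bipartite graph, then every vertex of $P(H)$ is integral.
\end{lemma}

\begin{proof}
Let $\bm{x}\in P(H)$ be non-integral. Direct the edges of $H$ from left to right. Add a node $s$ with an arc to each left node, a node $t$ with an arc from each right node, and the arc $(t,s)$. Extend $\bm{x}$ to the new arcs so that inflow equals outflow at every node. The constraints of $P(H)$ then say that the flow lies in $[0,\Delta]$ on $(t,s)$ and in $[0,1]$ on all other arcs. No node can meet exactly one arc of non-integral flow, so these arcs contain a cycle, ignoring directions. This cycle uses an edge of $H$, because the new arcs form a tree. As the bounds are integers, a small amount of flow can be sent around it in either direction. Hence $\bm{x}$ is the midpoint of two other points of $P(H)$.
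\end{proof}

The following statement contains both Theorem~2 (take $\Delta=n$) and Corollary~4 of \cite{bold2020recoverable}.

\begin{theorem}\label{thm:main}
Let $G$ be complete. For all $\bm{a},\bm{b}\in\mathbb{R}^n$ and every integer $\Delta\ge0$, problem \eqref{lp:obj}--\eqref{lp:pos} has an integral optimal solution.
\end{theorem}

\begin{proof}
Write $i\prec j$ if $a_i<a_j$ and $b_i<b_j$, so that $w_{ij}>0$ exactly when $i\prec j$ or $j\prec i$. If $i\prec j\prec k$, then $i\prec k$ and
\begin{equation}\label{eq:shortcut}
w_{ik}-w_{ij}-w_{jk}=(a_j-a_i)(b_k-b_j)+(a_k-a_j)(b_j-b_i)>0.
\end{equation}
Let $H$ be the bipartite graph with two copies $i^L,i^R$ of each node $i$, and with an edge $i^Lj^R$ of weight $w_{ij}$ whenever $i\prec j$. Its edges correspond one-to-one to the edges of $G$ of positive weight. Let $\cM$ be a heaviest matching of $H$ with at most $\Delta$ edges.

Take any $\bm{x}\in P(G)$ and discard the edges of non-positive weight, which does not lower its value. What remains lies in $P(H)$, since the edges at either copy of $i$ correspond to a subset of $\delta(i)$. By Lemma~\ref{lem:bipartite}, the value of $\bm{x}$ is at most the weight of $\cM$.

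If $\cM$ covered both copies of a node $j$, by edges $i^Lj^R$ and $j^Lk^R$, we could replace these two edges by $i^Lk^R$. This would give a matching of $H$ with fewer edges and, by \eqref{eq:shortcut}, greater weight. Hence $\cM$ covers at most one copy of each node. It is therefore a matching of $G$, and it is optimal by the previous paragraph.
\end{proof}

Figure~\ref{fig:exchange} illustrates the exchange. The proof also shows that the incremental problem can be solved by one cardinality-constrained bipartite matching computation. Here $H$ has one edge for each pair of jobs in which the longer job is scheduled first.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[scale=0.8]
\fill[gray!30] (0,0) rectangle (2,1.2);
\fill[gray!30] (2,1.2) rectangle (3.6,3);
\draw[dashed,thick] (0,0) rectangle (3.6,3);
\fill (0,0) circle (2.5pt) node[left] {$i$};
\fill (2,1.2) circle (2.5pt) node[above left] {$j$};
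\fill (3.6,3) circle (2.5pt) node[right] {$k$};
\foreach \h/\lab in {0/i,1.5/j,3/k}{
  \fill (7,\h) circle (2.5pt) node[left] {$\lab^L$};
  \fill (10,\h) circle (2.5pt) node[right] {$\lab^R$};
}
\draw[thick] (7,0) -- (10,1.5);
\draw[thick] (7,1.5) -- (10,3);
\draw[dashed,thick] (7,0) -- (10,3);
\end{tikzpicture}
\caption{Three nodes $i\prec j\prec k$. In the $(a,b)$-plane (left), $w_{ij}$ and $w_{jk}$ are the shaded areas and $w_{ik}$ is the area of the dashed rectangle. In $H$ (right), the dashed edge outweighs the two solid edges together and covers no new node.}
\label{fig:exchange}
\end{figure}

\subsection{Assignment-based formulation}

We now recover Theorem~6 of \cite{bold2020recoverable}. As in their paper, this is done by a change of variables.

\begin{cor}\label{cor:assignment}
For all $\bm{a},\bm{b}\in\mathbb{R}^n$ and every integer $\Delta\ge 0$, the minimum of $\sum_{i,j}a_ib_jy_{ij}$ over the symmetric doubly stochastic matrices $\bm{y}$ with $\sum_i y_{ii}\ge n-2\Delta$ is attained by a 0-1 matrix.
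\end{cor}

\begin{proof}
Let $G$ be complete. For $\bm{x}\in P(G)$, set $y_{ij}=y_{ji}=x_{\{i,j\}}$ for $i\ne j$ and $y_{ii}=1-\sum_{e\in\delta(i)}x_e$. Since $\sum_i y_{ii}=n-2\sum_e x_e$, this is a bijection from $P(G)$ onto the matrices in question, and it preserves integrality. Collecting the coefficient of each $x_e$ gives
\[ \sum_{i,j}a_ib_jy_{ij}=\sum_i a_ib_i-\sum_{e\in\cE}w_ex_e, \]
so the claim follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Comparison of proofs}\label{sec:comparison}

The proof of \cite{bold2020recoverable} quotes two facts about non-bipartite graphs: the vertices of the relaxation are half-integral, and their fractional edges form disjoint odd cycles. It then classifies the edges of such a cycle as increasing or decreasing, contracts the monotone runs, concludes by parity that the resulting cycle is even, and splits that cycle into two matchings.

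Of this argument, we retain only inequality \eqref{eq:shortcut}, and apply it once, to two edges of an integral matching. Our other ingredient, Lemma~\ref{lem:bipartite}, is proved above. For the theorem without a cardinality constraint, it is just the bipartite special case of the two quoted facts. The reason for the saving is as follows. Half-integrality is commonly obtained by doubling the nodes, representing each edge $\{i,j\}$ by both $i^Lj^R$ and $j^Lj^R$'s counterpart in the opposite direction, $j^Li^R$, and averaging the two values. The order $\prec$ selects one representative, so that nothing is averaged and there are no halves to remove afterwards.

There is a second saving for the cardinality constraint. Bold and Goerigk treat it with a further result \citep[Corollary~18.10a]{schrijver2003combinatorial}, by which the convex hull of the matchings stays integral when integer bounds are imposed on $\sum_e x_e$. We do not need this result. Moreover, it concerns the convex hull rather than the relaxation, and an additional argument is needed to pass from one to the other.

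To see this, take two disjoint triangles with edge weights $2$, and attach to each a pendant edge of weight $1$. The weight of an edge is the number of triangle nodes it covers. Without \eqref{lp:card}, the relaxation therefore has value $6$, and a perfect matching attains it. With $\Delta=3$, the value $6$ is still attained by putting $1/2$ on the triangle edges, whilst the best matching has weight $5$. For arbitrary weights, then, adding \eqref{lp:card} can destroy the existence of an integral optimum. The proof of Theorem~\ref{thm:main} supplies the reason that this cannot happen for our weights: the exchange reduces the number of edges.

\section{General graphs}\label{sec:general}

Bold and Goerigk state their theorem following a discussion of general graphs. However, their application is to the complete graph, and their proof adds a chord to a cycle, so it needs that chord to be present. Some assumption on $G$ is indeed necessary. Take five nodes with $\bm{a}=\bm{b}=(4,7,10,0,14)$ and all edges except $\{1,3\}$. Putting $1/2$ on the cycle $1,2,3,4,5$ gives the value $(9+9+100+196+100)/2=207$. A matching has weight at most $196+9$ if it uses the edge $\{4,5\}$, and at most $100+100$ otherwise.

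The same two ingredients prove the statement on every graph for which it is true. The details are given in Appendix~\ref{sec:proofs}.

\begin{theorem}\label{thm:general}
For a graph $G=(\cV,\cE)$, the following are equivalent.
\begin{enumerate}
\item[(i)] Whenever $i,j,k$ are consecutive nodes of an odd cycle of $G$, we have $\{i,k\}\in\cE$.
\item[(ii)] Problem \eqref{lp:obj}--\eqref{lp:pos} has an integral optimal solution for all $\bm{a},\bm{b}\in\mathbb{R}^n$ and every integer $\Delta\ge0$.
\item[(iii)] The problem without \eqref{lp:card} has an integral optimal solution for all $\bm{a},\bm{b}\in\mathbb{R}^n_+$.
\end{enumerate}
\end{theorem}

\section{Conclusions}\label{sec:conclusions}

This paper has shown that maximum weight matching on a complete graph with weights $(a_i-a_j)(b_i-b_j)$ reduces to bipartite matching, because splitting each node into two copies does not change the optimum. This proves the integrality theorem of Bold and Goerigk, with or without a cardinality constraint, and needs no polyhedral theory of non-bipartite matchings.

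The proof uses only that the edges of positive weight are the comparable pairs of a partial order, and that $w_{ik}>w_{ij}+w_{jk}$ for $i\prec j\prec k$. A natural direction for future research is to identify other recourse problems whose gains have these two properties.

\appendix

\section{Omitted proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Assume (i), and let $\bm{x}$ be an optimal solution that is zero on all edges of non-positive weight. Suppose that its support contains an odd cycle. Each step along this cycle goes up or down in the order $\prec$, and an odd number of steps cannot alternate. Hence, traversed in one of its two directions, the cycle has consecutive nodes $i\prec j\prec k$, and $\{i,k\}\in\cE$ by (i). Subtract $\varepsilon=\min\{x_{\{i,j\}},x_{\{j,k\}}\}>0$ from these two variables and add $\varepsilon$ to $x_{\{i,k\}}$. No left-hand side of \eqref{lp:deg} or \eqref{lp:card} increases, but the objective does by \eqref{eq:shortcut}, a contradiction. The support is therefore bipartite, and Lemma~\ref{lem:bipartite} applied to it gives an integral solution that is at least as good as $\bm{x}$. This proves (ii). Taking $\Delta=n$ shows that (ii) implies (iii).

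Finally, suppose that (i) fails for consecutive nodes $i,j,k$ of an odd cycle $\cC$. Then $\cC$ has at least five nodes. We assign values $a_v=b_v$ and auxiliary numbers $u_v$ to the nodes of $\cC$, in cyclic order, as follows:
\[
\begin{array}{c|ccc|ccccc}
v & i & j & k & \multicolumn{5}{c}{\text{remaining nodes of }\cC}\\ \hline
a_v=b_v & 4 & 7 & 10 & 0 & 14 & \cdots & 0 & 14\\
u_v & 2 & 7 & 2 & 98 & 98 & \cdots & 98 & 98
\end{array}
\]
Each node outside $\cC$ receives $(a_v,b_v)=(0,14)$. All edges at such a node have non-positive weight and can be dropped from any matching.

For any two nodes $v,v'$ of $\cC$ other than the non-adjacent pair $i,k$, we have $w_{vv'}\le u_v+u_{v'}$. Indeed, the weight is $9$ between $j$ and either of $i,k$, at most $100$ between one of $i,j,k$ and a remaining node, and at most $196$ between two remaining nodes. Equality holds on every edge of $\cC$, so putting $1/2$ on these edges gives the value $U=\sum_{v\in\cC}u_v$. A matching on the nodes of $\cC$ leaves at least one of them uncovered, and so has weight at most $U-2$. Hence (iii) fails.
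\end{proof}

\end{document}
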